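# DECOY: With deniable credentials, the price of double spending is nearly quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ players each stake $s$ coins, slashing makes a double spend cost about $ns/3$. Recent partially synchronous protocols seek more security by paying colluders to betray one another. We show that a briber who can buy and check the players' keys defeats every such reward financed from stake, for less than $ns$.

We then show that deniable credentials raise the price by a factor of almost $n$. For any constant $\gamma>0$, our protocol DECOY tolerates $t\le(1/3-\gamma)n$ Byzantine players with only $(1+\gamma)t$ honest ones. The adversary may partition the network at will, buy keys, and bind all remaining players by contract. Still, every equilibrium that forks with constant probability involves $\Omega(n^2s/\log^2 n)$ in side payments. This is optimal up to the logarithmic factor: if at most $2t$ honest players are guaranteed, every live protocol that mints no coins can be forked for $O(n^2s)$. The guarantee of DECOY is asymptotic. It assumes a trusted receipt-free setup, ideal signatures and threshold cryptography, locked stake, risk-neutral players, side fines below a small constant times $ns$, and polynomial bounds on the chain length and the payments.

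## 1 Introduction

A blockchain that must survive unknown message delays, and stay live when $t$ of its $n$ players are silent, can be forked by $n-2t$ colluders [11]. Beyond this threshold, only incentives protect its users. The usual incentive is to confiscate the stake of those who sign conflicting blocks. The value secured in this way is at most the total stake $ns$ [2, 6, 16].

TRAP [21] and SNARE [23] add a reward for colluders who betray their coalition. Naderi and Gramoli [20] carry this idea to a whole blockchain. Their STAKE protocol aims at security with $\lfloor n/3\rfloor+1$ honest players and a stake $s$ much smaller than the liquidity $\ell$ that a player could double spend. Their small ratio $s/\ell$ comes from assuming that attempts to partition the network rarely succeed. Their briber also only redistributes the loot.

This leaves the underlying question open. How small can $s/\ell$ be when the adversary really controls the network and designs the best possible conspiracy? In particular, the adversary need not ask anyone to sign anything. It can buy the players' secrets, test them over many blocks, attack when it pleases, and fine anyone it suspects of betrayal.

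**Contributions.** We answer this question up to logarithmic factors in the model of Section 2, away from the boundary values of $t$ and of the number of honest players. The negative results concern live protocols that mint no coins and never slash obedient players, with at most $2t$ honest players guaranteed.

1. If the players' secrets can be checked, as signing keys can, a fork can be bought for $(n-3t)s$, whatever the rewards for betrayal (Theorem 1).
2. With deniable secrets, DECOY raises this price to $\Omega(n^2s/\log^2n)$ when $t\le(1/3-\gamma)n$ and $(1+\gamma)t$ players are honest (Theorem 3). So $\lfloor n/3\rfloor+1$ honest players suffice. Even $t+1$ honest players give $\Omega(n^{3/2}s/\log^2n)$. These bounds hold for every scheduler and every equilibrium, over polynomially many blocks, for every contract with bounded fines and payments.
3. No protocol exceeds $O(n^2s)$, even with deniable secrets and secret rewards (Theorem 4).

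In the regime of item 2, with $t=\Omega(n)$, the ratio $s/\ell$ that deters a self-financed attacker is therefore $1/n$ up to logarithmic factors (Corollary 1).

In DECOY, a player betrays by selling a forged credential. The adversary then delivers the betrayal itself, inside the votes that it needs. The main difficulty is that finality must react to many forged credentials without revealing any single one, even to an adversary that probes the rule at every block. We obtain such a rule from a differentially private learning algorithm. A forgery then changes what the briber sees by a factor of only $1+\tilde O(1/n)$, and earns the forger $\Omega(s)$ in expectation if a fork occurs. Loyalty thus costs $\tilde\Omega(ns)$ for each of $\Omega(n)$ players.

Section 2 gives the model and Section 3 defines the price of a fork. Section 4 describes DECOY. Section 5 bounds its price and shows that the bound is nearly optimal. Section 6 derives the required stake. Section 7 discusses earlier work and Section 8 concludes. The main proofs are in the appendices.

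## 2 Model

A fixed set $N=\{1,\dots,n\}$ of players builds a chain of $H$ blocks under partial synchrony [11]: delays are bounded only after an unknown time GST. At most $t$ players are *Byzantine*, where $1\le t<n/3$. At least $h>t$ are *honest* and follow the protocol. The others are *rational*. We write
$$m=n-3t,\qquad \zeta=\Big\lfloor \frac{h}{h-t}\Big\rfloor .$$
A *fork* occurs when two honest players finalize different blocks at the same index.

**Cryptography.** A trusted dealer privately gives each player a *kit*, a string containing all its secrets. The dealer also fixes an *oracle* that anyone may query, and then leaves. The oracle has no memory, so it cannot notice equivocation. Whoever holds a kit can act as its owner.

Our negative results allow any such oracle. DECOY uses it for two ideal primitives.

- *Signatures.* A signature can be obtained only by holding the signing key or by being shown the signature. A signature that is never shown has no effect.
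- *A threshold function.* The dealer fixes a secret function $\Phi$. Anyone who presents requests for $L$ signed by $n-t$ players learns $\Phi(L)$; we then say that $L$ is *evaluated*. Nothing else about $\Phi$ is revealed. This idealizes the universal thresholdizer of [4].

**Adversary.** The adversary publicly commits to a randomized strategy. It draws the types of the players, independently of the setup, and each rational player is told only its own type. The adversary controls the Byzantine players, supplies all transactions and chooses GST. It reads and schedules all messages, and may inject any message it can construct. It may talk to rational players at any time, including before the protocol starts. It may therefore act as their mediator or run their kits for them. It ends the execution at a finite time.

**Stake and liquidity.** Each player has a stake $s$, which stays locked until a *settlement* that follows the execution. No finalization waits for the settlement. The settlement applies a fixed rule and gives player $i$ a transfer $r_i\ge-s$. Each player also has liquidity $\ell$, the most that anyone else can seize from it.

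**Coalitions.** The *record* consists of the types, the adversary's coins, and all messages, oracle calls, finalized blocks and public settlement steps that follow the setup. The adversary commits to a *contract*, which gives each rational player $i$ a side payment $b_i\in[-\ell,M]$. This payment is an arbitrary function of the record, and covers bribes, shares of the loot and fines. The cap $M\ge 40n^2s$ enters our bounds only through its logarithm.

The record contains whatever a player chooses to disclose, but not the delivery of its kit. This is what we mean by a *receipt-free* setup.

**Strategy.** A rational player may act arbitrarily on its view. It maximizes the expectation of $u_i=b_i+r_i$. We set $u_i=b_i=0$ when $i$ is not rational. A strategy profile is an *$\epsilon$-equilibrium* if no player can raise $\mathbb E[u_i]$ by more than $\epsilon$ by changing its own strategy. An *equilibrium* is a $0$-equilibrium. The *volume* of the contract under a profile is
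$$V=\mathbb E\sum_i|b_i| .$$
Without fines, $V$ is the expected total bribe.

## 3 The Problem of Coping with a Briber Who Buys Keys

A conspiracy consists of a plan and a contract that enforces it. It is viable if its members are willing to follow the plan, that is, if the plan is an equilibrium. We let the adversary choose the equilibrium.

**Definition 1 (Price of a fork).** The *price* of a protocol is the infimum of $V$ over all adversaries, contracts and equilibria in which a fork has probability at least $1/3$.

If $h>2t$, any two sets of $n-t$ players share an honest one, and a round of confirmation votes prevents all forks. Incentives matter when $h\le2t$. Our negative results apply to the following class.

**Definition 2 (Admissible protocol).** A protocol is *admissible* if it has four properties.

- **Liveness.** There are a time $T$ and two transactions $0$ and $1$, never in the same block, with this property. Suppose $n-t$ players follow the protocol with the same input $b\in\{0,1\}$, receive one another's messages in one step, and hear from nobody else. Then with probability at least $9/10$ they all finalize a first block containing $b$ by time $T$.
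- **No minting.** Always $\sum_i r_i\le0$.
- **Fairness.** If the kit of $i$ is used only as the protocol prescribes, then $r_i\ge0$.
- **Finiteness.** The setup, the coins and the actions available at each step range over finite sets, and the settlement has boundedly many steps.

Kits are *checkable* if the adversary can test whether a string is the true kit of a given player. This is the case when a kit is just a signing key.

**Theorem 1.** *Let $h\le2t$. For every admissible protocol with checkable kits, some contract that levies no fines and pays at most $ms$ in total has an equilibrium that forks with probability at least $4/5$.*

The proof is in Appendix A. The theorem does not contradict [20, 21, 23], whose adversaries are more limited. It shows that to exceed the total stake, a player must be able to lie about its kit.

Lying is not enough, however. If finality needs an exact number of genuine votes, the briber can make one vote decisive and so test it. If the threshold has fresh noise at each block, the briber can average the noise away. If the noise is fixed, the briber can learn it. Finally, a betrayer who collects a public reward exposes itself to the contract. DECOY addresses each of these obstacles.

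## 4 DECOY: A Solution Based on Deniable Credentials

Fix an integer $\lambda\ge2\ln(n^3HM/s)$. If $H$ and $M/s$ are polynomial in $n$, we can take $\lambda=O(\log n)$. Let
$$w=\frac m{24},\qquad \tau=n-t-3w,\qquad \eta=\frac\lambda w,\qquad \beta=n^2He^{-\lambda},\qquad \Lambda(z)=\frac{e^z}{1+e^z}.$$

DECOY runs on top of any partially synchronous atomic broadcast, such as [7]. We use its guarantee only when at most $t$ players are faulty. In that case all correct players deliver the same sequence of messages, and every message broadcast by a correct player eventually appears in it. The protocol has four phases.

**1. Setup phase.** A *code* is an element of $\{1,\dots,2\lambda n+2\}$. Independently for each player $i$, the dealer draws $\nu_i\in\{0,\dots,2\lambda n\}$ with probabilities
$$\pi(\nu)\propto e^{-|\nu-\lambda n|/n}.$$
For each index $j\le H$, it then draws a uniform sequence of $\nu_i+1$ distinct codes. The first is the *genuine code* $c_{i,j}$, and the others are *duress codes*.

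Each duress code $d$ receives an independent uniform *ticket* $\rho\in\{1,\dots,n\}$ and a *voucher*, which is the dealer's signature on $(i,j,d,\rho)$. The kit of $i$ holds its signing key, its codes and its vouchers. The table $(c_{i,j})$ is built into $\Phi$, defined below.

**2. Voting phase.** Each player keeps an append-only *log* $L$. On reaching index $j$, it atomically broadcasts a valid block built from its transactions. It appends to its log the first valid block $B$ for index $j$ that it delivers. It then atomically broadcasts the signed vote $(j,B,c_{i,j})$.

Until $B$ is final, the player appends each delivered, correctly signed vote for $(j,B)$, at most one per signer, whatever code it carries. For a log $L$, let

- $Q$ be the set of players with a vote for the current index;
- $D$ be the set of players with a vote anywhere in $L$ whose code is not genuine;
- $g=|Q\setminus D|$.

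The set $Q$ is public, while $D$ and $g$ are hidden. A log that ends with a vote and has $|Q|\ge n-t$ is a *query*.

**3. Finalization phase.** Each player keeps a vector $x\in[0,1]^n$, initially all ones, which estimates who lies outside $D$. It is carried over from one index to the next. Write $x(Q)=\sum_{i\in Q}x_i$. Whenever its log $L$ becomes a query, the player takes the following steps before appending anything else.

1. Set the *guess* $\chi=+1$ if $x(Q)\ge\tau$, and $\chi=-1$ otherwise.
2. Send everyone a signed request for $L$. Wait for $n-t$ such requests and obtain the *answer* $a=\Phi(L)\in\{-1,+1\}$.
3. If $a\ne\chi$, call the answer a *surprise*. In that case add $aw/n$ to $x_i$ for each $i\in Q$, and clip to $[0,1]$.
4. If $a=+1$, finalize $B$ and move to the next index. The query and its requests form a *certificate* for $(j,B)$.

The dealer defines $\Phi$ from independent secret numbers $U_L$, uniform in $[0,1]$:
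$$\Phi(L)=+1\iff U_L<\Lambda\big(\eta\,(g-\tau+2w\chi)\big).\tag{1}$$
This is a recursive definition, since $\chi$ is determined by $L$ and the answers on its prefixes. The term $2w\chi$ moves the noisy threshold away from the public guess. The answer therefore almost always repeats the guess, unless the estimate $x$ is substantially wrong.

**4. Settlement phase.** Honest players submit their certificates, and anyone may submit more. A *fork proof* is an ordered pair of certificates for $(j,B)$ and $(j,B')$ with $B\ne B'$. If there is none, all transfers are zero. Otherwise the adversary selects one, with voter sets $Q$ and $Q'$, and the following happens in public.

1. Each player in $Q\cap Q'$ is a *culprit* and loses $s$.
2. A uniform number $R\in\{1,\dots,n\}$ is drawn.
3. A culprit $i$ whose vote for $B$ in the first certificate carries the code $d$ becomes a *winner* if a voucher for $(i,j,d,R)$ is presented.
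4. The winners share the prize $\Pi=(n-2t)s$ equally. Any remaining slashed stake is burned.

There are at least $n-2t$ culprits, so no coins are minted.

**Theorem 2.** *DECOY has the following properties.*

1. *In every execution, all certified blocks lie on at most $\zeta$ chains.*
2. *If all but at most $t$ players follow the protocol and keep their kits secret, there is no fork. With probability at least $1-\beta$ they all finalize $H$ blocks, provided that the execution lasts long enough after GST.*
3. *If $m\ge2$ and side payments vanish when there is no fork, then following the protocol is an equilibrium.*

The proof is in Appendix B.

## 5 Tolerating Bribery Contracts

Let
$$\alpha=\frac{3000\,\lambda^2\,n\sqrt\zeta}{m^2}.$$
When $m=\Omega(n)$ and $\zeta=O(1)$, this is $O(\lambda^2/n)$.

### 5.1 Why a credential cannot be tested

Two distributions are *$(\alpha,\delta)$-close* if the probability of any event under either is at most $e^\alpha$ times its probability under the other, plus $\delta$.

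**Lemma 1.** *Let $\alpha\le1$. Fix the adversary, the strategies, and all random choices other than the numbers $U_L$. Play the game with the same kits but with two tables of genuine codes inside $\Phi$ that differ for only one player. The two distributions of the record are $(\alpha-1/n,\,2\beta)$-close.*

Each surprise brings $x$ closer to the truth, so with high probability a branch contains at most $n^2/w^2$ surprises over its whole life. There are at most $\zeta$ branches. Appendix C shows that the loss of privacy is governed by the number of surprises rather than the number of queries.

### 5.2 The price of forking DECOY

**Theorem 3.** *Suppose that $\alpha\le m/(600n)$ and $s+\ell\le ns/12$. For every adversary, every contract and every $\epsilon$-equilibrium of DECOY,*
$$\Pr[\mathrm{fork}]\ \le\ \frac{288\,\alpha V+144\,n\epsilon}{ms}+e^{-\lambda/2}.$$
*In particular, the price of DECOY is $\Omega\big(m^3s/(\lambda^2n\sqrt\zeta)\big)$.*

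The proof, in Appendix D, uses a single deviation. A player relabels one duress code per index as genuine, hides the corresponding vouchers, and does whatever the conspiracy asks with this forged kit. It reveals itself only if its hidden ticket wins. This happens with probability at most $1/n$, and brings an expected prize of order $ns$.

### 5.3 No protocol does much better

**Theorem 4.** *Let $h\le2t$. For every admissible protocol there are an adversary and a contract, which levies no fines and pays at most $40mns$ in total, such that an equilibrium exists and every equilibrium forks with probability at least $1/3$. This holds even if the settlement is secret and depends on the true kits.*

One cannot simply pay each player for its true kit, because the contract cannot recognize it. Paying for a successful fork does not work either, because no single player need be decisive. In Appendix E, the adversary hides the attack among rehearsals with random sets of rational players. If the reported kits would make the attack fail, some player's lie must matter in some rehearsal.

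## 6 Analysis

### 6.1 The impact of the number of honest players

Fix a constant $\gamma>0$. If $t\le(1/3-\gamma)n$, then $m\ge3\gamma n$. If also $h\ge(1+\gamma)t$, which is true for $h=\lfloor n/3\rfloor+1$, then $\zeta\le1+1/\gamma$. If $h=t+1$, then $\zeta=t+1$. Table 1 follows from Theorems 1, 3 and 4.

| Setting | Price of DECOY | Price of any admissible protocol |
|---|---|---|
| Checkable kits | not applicable | at most $ms$ |
| $t=\lceil n/3\rceil-1$ | no bound claimed | at most $120ns$ |
| $t\le(1/3-\gamma)n$, $h=t+1$ | $\Omega(n^{3/2}s/\log^2n)$ | $O(n^2s)$ |
| $t\le(1/3-\gamma)n$, $h\ge(1+\gamma)t$ | $\Omega(n^2s/\log^2n)$ | $O(n^2s)$ |

*Table 1. The price of a fork for large $n$, with $h\le2t$, $s+\ell\le ns/12$ and $\lambda=O(\log n)$.*

The first two rows show that a superlinear price needs both deniable kits and some room between $t$ and $n/3$.

### 6.2 How much stake is needed

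As in [20], a coalition gains at most its liquidity on each additional branch. By Theorem 2, a fork of DECOY then yields loot of at most $(\zeta-1)n\ell$. Call an attack *self-financed* if it levies fines only when there is a fork, and $\mathbb E\sum_i b_i$ is at most the expected loot.

**Corollary 1.** *Let $\gamma n\le t\le(1/3-\gamma)n$ and $(1+\gamma)t\le h\le2t$. There is a constant $c$, depending only on $\gamma$, such that:*

1. *If $n\ge c\lambda^2$ and $s/\ell\ge c\lambda^2/n$, every self-financed equilibrium of DECOY forks with probability at most $2e^{-\lambda/2}$.*
2. *If $s/\ell\le\gamma/(63n)$ and a fork lets the Byzantine players double spend their liquidity, every admissible protocol has a self-financed equilibrium that forks with probability at least $1/3$.*

*Proof.* For large $c$, Theorem 3 applies. Since $|b_i|=b_i+2\max(-b_i,0)$, a self-financed attack has $V\le(\zeta+1)n\ell\Pr[\mathrm{fork}]$. For large $c$ we also have $288\alpha(\zeta+1)n\ell/(ms)\le1/2$, which gives the first claim.

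For the second, the attack of Theorem 4 pays at most $20mns$ in expectation (Appendix E). Its expected loot is at least $t\ell/3\ge21n^2s$. This covers the payments and the Byzantine stake. ∎

### 6.3 Owners of several players

Suppose that $N$ is partitioned into groups of size at most $q$, unknown to the protocol. The rational members of a group pool their kits and maximize their total utility. The proof of Lemma 6 applies to each player $i$, with the utility of its group in place of $u_i$. In the final sum, each group is then counted at most $q$ times. Theorem 3 therefore holds with $\alpha$, $s+\ell$ and $M$ multiplied by $q$. Under these hypotheses, the bound in the last row of Table 1 becomes $\Omega(n^2s/(q\log^2n))$. Up to logarithms, this is the total stake times $n/q$, the least possible number of independent owners.

## 7 Related Work

Baiting is due to Ranchal-Pedrosa and Gramoli [21], who also pay a random betrayer from the slashed stake. SNARE [23] extends it to larger coalitions. Both analyze one consensus instance with an evenly split loot. The gain that their deposit formulas cover is quadratic in $n$ when a constant number of betrayers stops the attack, but linear when $\Theta(n)$ are needed. STAKE [20] raised the question of the ratio $s/\ell$ for a blockchain under $\zeta$-uple spending and bribery, and is our starting point. Adding a voting round to a black-box consensus follows ABC [10], and the count of branches follows ZLB [22].

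The closest quadratic bound is that of Mouallem, Breidenbach, Eyal and Juels [19], who formalize and extend an idea from the Chainlink 2.0 whitepaper. They obtain $\Theta(n^2)$ bribery resistance for alerting. There, one alert reaches a trusted chain synchronously and defeats the attack, and their matching attack pays for an observable action. Here the adversary can delay every alert until the blocks are final, $t$ false alarms must not halt the chain, and compliance is unobservable.

Kelkar et al. [17] study whistleblowing against colluders bound by retaliation contracts. They rule out unconditional security and obtain positive results when retaliation is bounded. Our contracts and our bound on fines follow their point of view.

Budish, Lewis-Pye and Roughgarden [6] and CoBRA [2] prove impossibility results in partial synchrony that exploit the withdrawal of stake. Chung and Liu-Zhang [9] make the enforcement of slashing part of the game. We assume that stake stays locked and that the settlement is enforced. Avarikioti, Sofikitis and Stefo [3] dispense with honest validators, but use synchrony.

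Fake credentials come from coercion-resistant voting [15]. That agents who are rarely pivotal are hard to motivate is classical [18]. Chassang and Padró i Miquel [8] protect whistleblowers by garbling the response to their reports, and B-privacy [5] adds noise to a tally to raise the cost of buying votes. Lemma 1 is a form of differential privacy [12]. Our rule of guessing and then updating on a surprise adapts the methods of Hardt and Rothblum [14] and of Gupta, Roth and Ullman [13]. To our knowledge, its use as a finality rule, the resulting superlinear price for a fork, and the attack of Theorem 4 are new.

## 8 Discussion and Conclusion

The total stake is not a ceiling on the economic security of a partially synchronous blockchain. In our model it is the ceiling when secrets can be checked. With deniable secrets the ceiling is about $n$ times higher, and DECOY nearly reaches it against a colluding majority.

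The result has limits. Our constants make Theorem 3 applicable only for $n$ far beyond any deployed validator set, and kits are large. We work with ideal primitives and do not prove a computational instantiation. A player whose kit is delivered directly into the briber's hardware cannot lie, and must be counted as Byzantine. We bound the price of forking, not that of halting the chain. We also do not claim $(k,t)$-robustness [1] against a majority whose members trust each other completely, since such a group can fork at the cost of its stake. What we show is that contracts cannot cheaply replace that trust.

Two questions remain open: whether the dealer can be removed, and whether the loss of $\sqrt\zeta$ is necessary as $h$ approaches $t+1$.

## A Proof of Theorem 1

We first describe a construction that Appendix E also uses. It builds on the partition argument of [11].

Split $N$ into $K=\{1,\dots,m\}$ and three sets $A_0,A_1,Z$ of size $t$. The players in $Z$ are Byzantine. The $2t\ge h$ players in $A_0\cup A_1$ are honest. Before the protocol starts, the adversary sends each rational player the same request for its kit. It delivers no other message until these *reports* are due.

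To *run branch $b$*, the adversary gives input $b$ to the $n-t$ players of $A_b\cup Z\cup K$. It replaces each non-honest one by a copy of the protocol that it runs itself. The copy uses the true kit for a Byzantine player and the report for a rational player. A missing or malformed report gives a silent copy. Messages within the branch take one step, and all other messages to the branch are withheld until after time $T$.

The oracle has no memory, so running one branch does not affect the distribution of the other. After $T$, the adversary lets GST occur and ends the execution at a fixed time. The resulting games are finite, so they have equilibria by Nash's theorem.

*Proof of Theorem 1.* Let all of $K$ be rational. The adversary tests the reports and announces whether all are true. If so, it runs both branches and pays $s$ to each player of $K$. If not, it discards the reports, pays nothing, and lets $Z$ follow the protocol.

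Take an equilibrium of the restricted game in which reports must be true. Extend it by having everyone follow the protocol after a failed test.

A player that alone fails the test receives at most $0$. Indeed, all other transfers are nonnegative by fairness, and no coins are minted. A player that reports truthfully receives at least $s-s=0$ in every outcome. Every deviation is thus no better than one that always reports truthfully, and such deviations are unprofitable by construction. So the profile is an equilibrium.

In it, each $A_b$ finalizes $b$ with probability at least $9/10$. Both do so with probability at least $4/5$. ∎

## B Proof of Theorem 2

Lemmas 2–4 hold for all strategies and for any table of codes inside $\Phi$, whether or not it matches the kits.

**Lemma 2.** *Every evaluated string is a query, and it is first evaluated after all the queries that are its proper prefixes. At most $\zeta$ evaluated queries are maximal in the prefix order, and at most $n^2H$ are evaluated in total.*

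*Proof.* Let $h'\ge h$ be the actual number of honest players. An evaluation needs requests from at least $(n-t)-(n-h')=h'-t\ge1$ of them. An honest player requests only its current log, and only after obtaining the answers to its earlier queries. This proves the first sentence.

An honest log only grows, so incomparable queries have disjoint sets of honest requesters. There are therefore at most $h'/(h'-t)\le h/(h-t)$ maximal evaluated queries. Each has at most $nH$ queries as prefixes, and $\zeta\le n$. ∎

Call an answer $a$ *accurate* if $a(g-\tau+2w\chi)>-w$. Let $\mathcal A$ be the event that all evaluated queries have accurate answers.

**Lemma 3.** *We have $\Pr[\mathcal A]\ge1-\beta$. An accurate answer $a$ satisfies:*

1. *if $a=+1$, then $g>n-t-6w$;*
2. *if $a=-1$, then $g<n-t$;*
3. *if $a$ is a surprise, then $a(g-x(Q))>w$.*

*Proof.* When $L$ is first evaluated, no extension of it has been evaluated, so $U_L$ is independent of the past. By (1), the answer is $a$ with probability $\Lambda(\eta a(g-\tau+2w\chi))$. At most one value of $a$ is inaccurate, and it has probability at most $\Lambda(-\eta w)\le e^{-\lambda}$. A union bound over at most $n^2H$ first evaluations gives the first claim.

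If $a=+1$, accuracy gives $g>\tau-3w$. If $a=-1$, it gives $g<\tau+3w$. If $a=-\chi$, it gives $a(g-\tau)>w$, while the definition of $\chi$ gives $a(\tau-x(Q))\ge0$. Adding the last two inequalities proves item 3. ∎

**Lemma 4.** *On $\mathcal A$, at most $C=\zeta n^2/w^2$ evaluated queries have a surprise as their answer.*

*Proof.* Follow the prefixes of one maximal evaluated query. Let $y$ be the indicator vector of $N\setminus D$, so that $y(Q)=g$, and let $\Psi=\|x-y\|_2^2$. Initially $\Psi=0$. A player enters $D$ at most once, and this raises $\Psi$ by at most $1$.

At a surprise, item 3 of Lemma 3 shows that the update before clipping changes $\Psi$ by
$$\frac{2aw}{n}\big(x(Q)-g\big)+\frac{w^2}{n^2}|Q|\ \le\ -\frac{2w^2}n+\frac{w^2}n=-\frac{w^2}n .$$
Clipping cannot increase $\Psi$, since $y\in[0,1]^n$. As $\Psi\ge0$, there are at most $n^2/w^2$ surprises along this query. Lemma 2 completes the proof. ∎

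*Proof of Theorem 2.* Item 1 follows from Lemma 2.

For item 2, the correct players deliver the same sequence and obtain the same answers. Their logs are thus prefixes of a common log, and there is no fork. All of them request each query of this log, so each query is answered.

Suppose that $\mathcal A$ holds and that they remain at some index forever. A block for this index is appended, and then the votes of all correct players are appended. Correct players never enter $D$, so the resulting query has $g\ge n-t$. By Lemma 3 its answer is $+1$, a contradiction.

For item 3, a fork proof needs $n-2t=t+m\ge t+2$ players with two votes at one index. The Byzantine players and one deviator cannot supply them. A lone deviator therefore always has utility $0$, as it does by following the protocol. ∎

## C Proof of Lemma 1

With the other random choices fixed, the record is a function of the sequence of answers to first evaluations. Let $P$ and $\tilde P$ be the distributions of this sequence under the two tables. Given the first $k-1$ answers, the $k$-th query and its guess $\chi$ are the same under both tables, by Lemma 2. The two values of $g$ differ by at most $1$.

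Let $S_k\in\{0,1\}$ indicate that the $k$-th answer is a surprise. By (1), its conditional probabilities of being $1$ have the form $p=\Lambda(z)$ under $P$ and $\Lambda(z-d)$ under $\tilde P$, with $|d|\le\eta$. The conditional log-likelihood ratio $X_k$ of this answer satisfies
$$e^{X_k}=e^{dS_k}\,\frac{1+e^{z-d}}{1+e^z}=e^{dS_k}\big(1+p(e^{-d}-1)\big).$$

Put $\alpha_0=5\lambda\eta\sqrt C=2880\lambda^2n\sqrt\zeta/m^2$, so that $\alpha_0\le\alpha-1/n$. Let
$$\mu=\frac1{4\eta\sqrt C},\qquad v=3\mu^2\eta^2 .$$
Since $\alpha_0\le1$ and $C\ge1$, we have $\mu\ge1$ and $\eta\le\mu\eta\le1/4$. Let $\xi=\mu(d-d^2)$, so that $|\xi|\le\frac54\mu\eta\le\frac12$. Then
$$\ln(1+\xi)\ge\xi-\xi^2\ge\mu d-\mu\eta^2-2\mu^2\eta^2\ge\mu d-v .$$
Hence $e^{\mu d-v}-1\le\xi$. Also $\mu(e^{-d}-1)\le\mu(-d+d^2)=-\xi$. Using $1+y\le e^y$, we obtain
$$\mathbb E_P\big[e^{\mu X_k-vS_k}\mid\text{past}\big]=\big(1+p(e^{-d}-1)\big)^\mu\big(1+p(e^{\mu d-v}-1)\big)\le e^{-p\xi}e^{p\xi}=1 .$$

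Let $X=\sum_kX_k$ and $S=\sum_kS_k$. The number of terms is bounded, so $\mathbb E_P[e^{\mu X-vS}]\le1$. By Markov's inequality, $\mu X-vS\le\lambda$ except with probability $e^{-\lambda}\le\beta$. By Lemmas 3 and 4, $S\le C$ except with probability $\beta$. Outside these two events,
$$X\le\frac{\lambda+vC}\mu=4\lambda\eta\sqrt C+\tfrac34\eta\sqrt C\le\alpha_0 .$$
Since $X=\ln(P/\tilde P)$, every event $E$ satisfies $P(E)\le e^{\alpha_0}\tilde P(E)+2\beta$. Exchanging the tables gives the reverse inequality. ∎

## D Proof of Theorem 3

Assume the hypotheses of the theorem, and note that $1/n\le\alpha\le1$. Fix an $\epsilon$-equilibrium $\sigma$ and a player $i$.

If $\nu_i\ge1$, the *forged kit* of $i$ is obtained as follows. At each index, discard the genuine code, relabel the last duress code as genuine, and withhold its voucher and ticket. If $\nu_i=0$, the forged kit is the true kit.

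An *outcome* consists of the record and the kit on which $i$ runs its strategy. Let $P$ be the distribution of the outcome under $\sigma$. Let $P'$ be its distribution when $i$, if rational, runs $\sigma_i$ on the forged kit and never uses what it has discarded or withheld. We also write $P$ and $P'$ for the underlying experiments.

**Lemma 5.** *$P$ and $P'$ are $(\alpha,7\beta)$-close.*

*Proof.* The experiments coincide unless $i$ is rational, so we condition on that event. Define an intermediate distribution $P^*$ in which $i$ runs $\sigma_i$ on its true kit. In the table inside $\Phi$, however, each $c_{i,j}$ is replaced by a uniform code that is absent from the kit of $i$ at index $j$. Applying Lemma 1 and averaging over the fixed random choices shows that $P$ and $P^*$ are $(\alpha-1/n,2\beta)$-close.

Now let $0\le\nu<2\lambda n$. Compare $P^*$ given $\nu_i=\nu$ with $P'$ given $\nu_i=\nu+1$. In both, each index has a uniform sequence of $\nu+2$ distinct codes. One is inside $\Phi$, one is labeled genuine in the kit in use, and $\nu$ are duress codes with independent uniform tickets. Withheld vouchers have no effect. These two conditional distributions of the outcome are therefore equal.

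Moreover, $\pi(\nu+1)/\pi(\nu)\in[e^{-1/n},e^{1/n}]$ and $\pi(0)=\pi(2\lambda n)\le e^{-\lambda}\le\beta$. So $P^*$ and $P'$ are $(1/n,\beta)$-close. Composing the two comparisons gives the factor $e^\alpha$ and an additive term of at most $(2e+1)\beta\le7\beta$. ∎

Let $F$ be the event that a fork proof is selected. Every fork implies $F$. Let $E_i$ be the event that all of the following hold:

- $F$ occurs, say at index $j$;
- $i$ is a rational culprit;
- the vote of $i$ at index $j$ in the first certificate carries the code that its kit in use labels genuine.

Both $E_i$ and $u_i$ are functions of the outcome.

**Lemma 6.** $\displaystyle \epsilon\ \ge\ \frac s{36}P(E_i)-2\alpha\,\mathbb E_P|u_i|-30\beta M .$

*Proof.* In the experiment $P'$, let $E_i'=E_i\cap\{\nu_i\ge1\}$. Let $W$ be the event that $E_i'$ holds and the withheld ticket for index $j$ equals $R$.

Consider the deviation in which $i$ behaves as in $P'$, except that on $W$ it presents the withheld voucher. The player can recognize $W$, since the fork proof and $R$ are public. Outside $W$, the deviation has the same outcome as $P'$.

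Let $Y$ count the other culprits whose code at index $j$ in the first certificate is a duress code with ticket $R$. On $W$, the deviator is a winner and there are at most $Y$ others. Whatever the contract does, its utility is then at least $\Pi/(1+Y)-s-\ell$. Its expected utility is therefore at least
$$\mathbb E_{P'}\big[u_i(1-\mathbf 1_W)\big]+\mathbb E_{P'}\Big[\mathbf 1_W\Big(\frac\Pi{1+Y}-s-\ell\Big)\Big].\tag{2}$$

The withheld tickets are uniform and are never used in $P'$. Conditionally on all other random choices, $W$ thus has probability $\mathbf 1_{E_i'}/n$.

*The second term of (2).* The event $E_i'$ and the relevant ticket of each other culprit, if it has one, are fixed before $R$ is drawn. Given these data, $Y$ has mean at most $1$. By Jensen's inequality, $1/(1+Y)$ has mean at least $1/2$. Since $\Pi\ge ns/3$ and $s+\ell\le ns/12$, the second term is at least
$$\frac{P'(E_i')}n\Big(\frac{ns}6-\frac{ns}{12}\Big)=\frac s{12}P'(E_i').$$
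By Lemma 5, $P'(E_i')\ge P'(E_i)-\beta\ge P(E_i)/3-8\beta$. So this term is at least $\frac s{36}P(E_i)-\beta M$.

*The first term of (2).* Let $u_i^+$ and $u_i^-$ be the positive and negative parts of $u_i$. Both are at most $2M$. The first term is at least
$$(1-1/n)\,\mathbb E_{P'}u_i^+-\mathbb E_{P'}u_i^- .$$
Applying Lemma 5 to the events $\{u_i^\pm>y\}$ and integrating over $y\in[0,2M]$ gives
$$\mathbb E_{P'}u_i^+\ge e^{-\alpha}\mathbb E_Pu_i^+-14\beta M,\qquad \mathbb E_{P'}u_i^-\le e^{\alpha}\mathbb E_Pu_i^-+14\beta M .$$
We have $(1-1/n)e^{-\alpha}\ge1-2\alpha$ and $e^\alpha\le1+2\alpha$. So the first term is at least $\mathbb E_Pu_i-2\alpha\mathbb E_P|u_i|-28\beta M$.

Since $\sigma$ is an $\epsilon$-equilibrium, (2) is at most $\mathbb E_Pu_i+\epsilon$. The lemma follows. ∎

*Proof of Theorem 3.* Work in the experiment $P$ and suppose that $F\cap\mathcal A$ holds. Let $G$ and $G'$ be the sets $Q\setminus D$ of the two selected certificates. By Lemma 3,
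$$|G\cap G'|>2(n-t-6w)-n=t+m/2 .$$
Each member of $G\cap G'$ has two different votes at one index, so it is not honest. At most $t$ members are Byzantine. The event $E_i$ holds for every other member. Hence
$$\sum_iP(E_i)\ge\frac m2\big(P(F)-\beta\big).$$

Transfers vanish outside $F$, and on $F$ they satisfy $\sum_i|r_i|\le ns+\Pi\le2ns$. Thus $\sum_i\mathbb E_P|u_i|\le V+2nsP(F)$. Summing Lemma 6 over all players gives
$$\frac{ms}{72}\big(P(F)-\beta\big)\le2\alpha V+4\alpha nsP(F)+n\epsilon+30n\beta M .$$
By hypothesis $4\alpha n\le m/144$. Also $ms\beta/72\le n\beta M$. Rearranging,
$$P(F)\le\frac{288\alpha V+144n\epsilon}{ms}+\frac{4464}m\cdot\frac{n\beta M}s .$$
Finally, $\alpha\le m/(600n)$ and $m\le n$ force $m\ge1.8\cdot10^6$. The last term is therefore at most $n^3H(M/s)e^{-\lambda}\le e^{-\lambda/2}$. Taking $\epsilon=0$ and $\Pr[\mathrm{fork}]\ge1/3$ gives $V=\Omega(ms/\alpha)$, which is the stated price. ∎

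## E Proof of Theorem 4

We use the sets, reports and branches of Appendix A. Let $J=40mns$. The adversary secretly draws one of the following scenarios.

- **Attack**, with probability $1/2$. All of $K$ is rational. The adversary runs both branches and pays nothing.
- **Rehearsal $(i,b)$**, with probability $1/(4m)$ for each $i\in K$ and $b\in\{0,1\}$. Players $1,\dots,i$ are rational and the rest of $K$ is honest. The adversary runs only branch $b$. It pays $J$ to player $i$ if all of $A_b$ finalize a first block containing $b$ by time $T$. It pays nothing else.

The total payment is at most $J$, and at most $J/2$ in expectation. The game is finite, so it has an equilibrium. Fix any equilibrium.

A report depends only on its author's kit, its coins and the oracle. In particular, its author does not know the scenario. For $0\le i\le m$, let $v_i^b$ be the probability that all of $A_b$ finalize $b$ by time $T$ in branch $b$, when players $1,\dots,i$ are run on their equilibrium reports and all others on their true kits. Then:

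- $v_0^b\ge9/10$, by liveness;
- rehearsal $(i,b)$ succeeds with probability $v_i^b$;
- branch $b$ of the attack succeeds with probability $v_m^b$.

Suppose that player $i$ deviates by reporting its true kit. The other reports are unchanged, and the copy of $i$ behaves exactly like an honest player. Rehearsal $(i,b)$ then succeeds with probability $v_{i-1}^b$, and the transfer to $i$ is at least $-s$. This deviation is not profitable, so
$$\frac J{4m}\sum_b\big(v_{i-1}^b-v_i^b\big)\ \le\ \mathbb E\big[\mathbf 1_{\{i\text{ rational}\}}(r_i+s)\big],$$
where the expectation is taken in the equilibrium.

Sum this over $i\in K$. The left side telescopes. The right side sums to at most $ns$, because every $r_i+s$ is nonnegative and $\sum_{i\in N}r_i\le0$. Therefore
$$\sum_b\big(v_0^b-v_m^b\big)\le\frac{4mns}J=\frac1{10}.$$
In the attack, both branches succeed with probability at least
$$v_m^0+v_m^1-1\ \ge\ \tfrac{18}{10}-\tfrac1{10}-1=\tfrac7{10}.$$
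A fork thus has probability at least $7/20>1/3$. ∎
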